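# The Optimal Dependence of the Contrastive Generalization Gap on the Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Pham et al. (2021) bounded the generalization gap of image-text contrastive learning by $\tilde O(m^{-1/2}+B^{-1/2})$, for $m$ training pairs and batch size $B$. We strengthen this theorem in two ways, assuming that the similarity scores lie in $[-\beta,\beta]$.

First, for the same loss and networks, we remove the input dimension, the logarithm of $B$ and a Lipschitz assumption. We also lower the worst-case exponential factor from $e^{5\beta}$ to $e^{3\beta}$, and show that the exponent 3 is optimal.

Second, we determine the smallest gap that any loss computed on batches of size $B$ can have. With reshuffled batches it is $\Theta(m^{-1/2}+\tanh(\beta/2)^B)$, and an explicit loss attains it. With a single pass over the data, the gap is of order $m^{-1/2}$ once $B$ exceeds an explicit multiple of $\log m$, and no smaller multiple suffices. Earlier bounds required $B$ to be at least of order $\sqrt m$.

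## 1 Introduction

A contrastive model is tested by comparing an image with the whole population of texts, but it is trained against only $B$ texts at a time. Since memory limits $B$, it matters how fast the gap between the two losses closes as $B$ grows. Theorem 1 of Pham et al. (2021) gives the rate $\sqrt{\kappa\log(\kappa B)/B}$, where $\kappa$ is the input dimension. Later work reaches $1/B$ when the negative texts are redrawn. In this paper we find the optimal rates.

**Overview of the method.** Both losses we study are analytic functions of the softmax normalizer. We expand them in Chebyshev polynomials and estimate each polynomial without bias inside the batch. The resulting loss uses only the usual similarity matrix (Section 4).

**Overview of the theoretical results.** Theorem 1 sharpens the bound of Pham et al. in its original setting. It also shows that their training loss cannot beat $B^{-1/2}$. Theorem 2 keeps their test loss, corrects the training loss, and obtains an exponential rate. Theorem 3 shows that no batch loss does better. Table 1 summarizes the comparison.

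| Training loss | Gap | Batch size giving gap $m^{-1/2}$ |
|---|---|---|
| Shared negatives (Pham et al.) | $m^{-1/2}+\sqrt{\kappa\log(\kappa B)/B}$ | $\kappa m\log(\kappa m)$ |
| Fresh negatives (Li et al.; Whiteley) | $m^{-1/2}+B^{-1}$ | $\sqrt m$ |
| Shared negatives (**Theorem 1**) | $m^{-1/2}+B^{-1/2}$, dimension-free | $m$ |
| Corrected, single pass (**Theorem 2**) | $m^{-1/2}+\rho^{\alpha B}$, any $\alpha<\alpha_*$ | $\log m/(2\alpha_*\omega)$, sharp |
| Corrected, reshuffled (**Corollary 4**) | $\Theta(m^{-1/2}+\rho^B)$ | $\log m/(2\omega)$, sharp |

*Table 1: Rates at fixed $\beta$ and fixed model norms. Here $\rho=e^{-\omega}=\tanh(\beta/2)$, and $\alpha_*\in(0,1]$ is defined in (4). The second row concerns the InfoNCE loss, which our theorems also cover.*

## 2 Related Work

**Batch size and the contrastive gap.** Wang and Isola (2020) showed that the expected InfoNCE loss approaches its limit at rate $B^{-1/2}$, and Whiteley (2026) improved this to $1/B$. The closest work is by Li et al. (2026). They obtain $m^{-1/2}+B^{-1/2}$ for shared negatives, and $m^{-1/2}+B^{-1}$ when each image has its own independent negatives. Their analysis counts network parameters.

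Lei et al. (2023) and Lin and Mei (2025) compare the empirical loss with its own finite-batch expectation. The latter obtain the rate $m^{-1/2}$ for in-batch negatives, using sup-norm covering numbers.

**Removing the batch bias.** Yuan et al. (2022) keep running estimates of the normalizers across steps. He and Kasiviswanathan (2023) reduce the bias of nested expectations by extrapolation. Lin and Mei (2025) also study a quadratic contrastive objective, which has an unbiased batch estimator but is a different test loss.

**Polynomial estimators.** Estimating a polynomial approximation without bias is a classical idea (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). For binomial mixtures, Vinayak et al. (2019) bound the Bernstein coefficients of Chebyshev polynomials. Lemma 10 is a version of their bound with the sharp exponent, which the exact threshold requires.

**Complexity bounds.** Our network estimate rests on Golowich et al. (2018), as does that of Pham et al. Lemma 7 is related to the bound of Srebro et al. (2010) for smooth losses, but has no logarithm of the sample size. Its proof uses the halving argument of Alon et al. (2021) and the random sampling of coordinates from Dudley (1978).

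## 3 Background on Contrastive Losses and the Generalization Gap

Let $(x_i,y_i)_{i\le m}$ be i.i.d. image-text pairs in $\mathcal X\times\mathcal Y$. Let $\mathcal S$ be a class of scores $s:\mathcal X\times\mathcal Y\to[-\beta,\beta]$, with $\beta>0$. We assume the usual separability, so that suprema are measurable.

With $\bar y$ drawn from the text marginal, the normalizer and the test loss are
$$Z_s(x)=\mathbb E_{\bar y}\,e^{s(x,\bar y)},\qquad R(s)=\mathbb E_{x,y}\,\ell\big(s(x,y),Z_s(x)\big).$$
We consider the *ratio loss* $\ell(t,z)=-e^t/z$ of Pham et al. and the *log loss* $\ell(t,z)=\log z-t$, which gives InfoNCE. For a training objective $\hat R$, put
$$\operatorname{gap}(\hat R)=\sup_{s\in\mathcal S}|R(s)-\hat R(s)|.$$
The letters $c,C$ denote positive constants that depend only on their subscripts.

**Networks.** Let $G(y)=W_L\sigma_{L-1}(\cdots\sigma_1(W_1y))\in\mathbb R^D$, with element-wise, 1-Lipschitz, positively homogeneous activations. Suppose $\|W_l\|_F\le M_l$ for $l<L$, and row $r$ of $W_L$ has norm at most $M_{L,r}$. Define $F(x)$ in the same way, with depth $L'$ and bounds $M'_l$, $M'_{L',r}$. Suppose $\|y\|_2\le c_7$ and $\|x\|_2\le c_8$.

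The *network class* consists of the scores $F(x)^\top G(y)$ that are bounded by $\beta$ in absolute value. Its scale is
$$\Lambda=c_7c_8\prod_{l<L}M_l\prod_{l<L'}M'_l\sum_{r=1}^D M_{L,r}M'_{L',r}.$$
Pham et al. assume $e^s\le c_1$ over a class that is closed under $F\mapsto-F$. This corresponds to $\beta=\log c_1$.

**Shared negatives.** Let $\hat y_1,\dots,\hat y_B$ be i.i.d. texts, which may be taken from the training set. The objective of Pham et al. is
$$\hat R_{\rm sh}(s)=\frac1m\sum_{i=1}^m\ell\big(s(x_i,y_i),\hat Z_s(x_i)\big),\qquad \hat Z_s(x)=\frac1B\sum_{j=1}^Be^{s(x,\hat y_j)}.$$

**Batch losses.** A *batch loss* is any real function $g$ of a score and $B$ pairs. It may depend on all problem parameters, but not on the data distribution.

Split the data into $m/N$ shards of size $N$, where $2\le B\le N$ and $N$ divides $m$. Let $\hat R_g(s)$ be the average of $g$ over all ordered $B$-tuples of distinct indices from a common shard. The case $N=B$ is a *single pass* over fixed batches. The case $N=m$ is *reshuffling*: it is the objective of stochastic gradient descent with uniformly drawn batches.

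## 4 Correcting the Batch Loss with Chebyshev Polynomials

**The usual batch loss is biased.** Let $x=y$ be a uniform sign and let $s(x,y)=-\beta xy$, so that $Z_s=\cosh\beta$. If the signs in a batch have mean $\bar\zeta$, the in-batch normalizers average to $\cosh\beta-\bar\zeta^2\sinh\beta$. Both losses are concave and strictly increasing in $z$, and $\mathbb E\bar\zeta^2=1/B$. The bias is therefore at least $c_\beta/B$.

**Expanding the loss.** Put $\rho=\tanh(\beta/2)$ and $\omega=\log(1/\rho)$. For $u\in[-1,1]$, write
$$z(u)=\cosh\beta+u\sinh\beta=\frac{1+2\rho u+\rho^2}{1-\rho^2}.$$
Let $T_j(\cos\theta)=\cos j\theta$ be the Chebyshev polynomials. The Fourier series of the Poisson kernel and of its logarithm give
$$\ell(t,z(u))=\sum_{j\ge0}a_j(t)T_j(u).\tag{1}$$
The coefficients and their decay rates $\varepsilon_j$ are as follows.

| Loss | $a_0(t)$ | $a_j(t)$, $j\ge1$ | $\varepsilon_j$ |
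|---|---|---|---|
| Ratio | $-e^t$ | $-2e^t(-\rho)^j$ | $\rho^j$ |
| Log | $-t-\log(1-\rho^2)$ | $-2(-\rho)^j/j$ | $\rho^j/j$ |

**Estimating each term.** For $n\ge j$, obtain $T_j^{(n)}(u_1,\dots,u_n)$ from $T_j(u)$ by replacing each power $u^l$ with the average of $u_{i_1}\cdots u_{i_l}$ over distinct indices. If $U_1,\dots,U_n$ are independent with common mean $\mu$, then
$$\mathbb E\,T_j^{(n)}(U_1,\dots,U_n)=T_j(\mu).\tag{2}$$

Within a batch, let $u_{ih}=(e^{s(x_i,y_h)}-\cosh\beta)/\sinh\beta\in[-1,1]$. For $0\le d\le B-1$, the *corrected loss of degree $d$* is
$$g_d=\frac1B\sum_{i=1}^B\sum_{j=0}^d a_j\big(s(x_i,y_i)\big)\,T_j^{(B-1)}\big((u_{ih})_{h\ne i}\big).\tag{3}$$
We write $\hat R_d$ for $\hat R_{g_d}$. The recursion for elementary symmetric polynomials evaluates each row in $O(Bd)$ arithmetic operations.

## 5 Sharp Bounds on the Role of the Contrastive Batch Size

We begin with the quantity bounded by Pham et al.

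**Theorem 1.** *(a) Let $\mathcal S$ be the network class and $\delta\in(0,1)$. For the ratio loss, with probability at least $1-\delta$,*
$$\operatorname{gap}(\hat R_{\rm sh})\le Ce^{3\beta}\left(\frac{Q_1}{\sqrt m}+\frac{Q_2}{\sqrt B}\right),$$
*where*
$$Q_1=\Lambda\sqrt{L+L'}+\sqrt{\log(2/\delta)},\qquad Q_2=(1+\beta)\big(1+\Lambda\sqrt L\big)+\sqrt{\log(2/\delta)}.$$
*For the log loss, the same holds with $(1+\beta)e^\beta$ in place of $e^{3\beta}$.*

*(b) Let $\beta\ge1$, let $k\ge(8\beta^2)^4$ be an integer, and let $e^{2\beta}k\le B\le m$. Take $\hat y_j=y_j$. There are a distribution and a network class with $L=L'=1$ and $\Lambda\le7\beta\sqrt k$ such that, for the ratio loss,*
$$\mathbb E\operatorname{gap}(\hat R_{\rm sh})\ge c\,e^{3\beta}\sqrt{k/B}.$$

*Proof.* See Appendices A.1 and A.2 for (a), and Appendix A.3 for (b). ∎

In the bound of Pham et al., the coefficient of $B^{-1/2}$ contains the factor $c_1\mathbb E[e^s/(\hat Z_sZ_s)]$, whose worst case is of order $e^{4\beta}$. It multiplies the sum of a network term, a Lipschitz term and $e^\beta\sqrt{\kappa\log(\sqrt{\kappa B}/\delta)}$. Theorem 1 removes the Lipschitz term, $\kappa$ and $\log B$, and has no explicit dependence on $D$. On the classes of part (b), the upper and lower bounds agree up to a factor $C\beta^2$.

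A faster rate in $B$ thus requires a different training loss. To state it, let
$$I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{l\ge1}\frac{x^{2l}}{2l(2l-1)},\qquad 0\le x\le1,$$
and define
$$\alpha_*=\max\{\alpha\in(0,1]:I(\alpha)\le\alpha\omega\},\qquad d_*=\max\{j\in\{0,\dots,B\}:NI(j/N)\le\tfrac12\log m\}.\tag{4}$$

**Theorem 2.** *Let $\mathcal S$ be the network class, with either loss. Let $\delta\in(0,1)$ and $Q=1+\Lambda\sqrt{L+L'}+\sqrt{\log(2/\delta)}$. Each of the following holds with probability at least $1-\delta$.*

*(a) For $\alpha\in(0,\alpha_*)$ and $d=\min\{B-1,\lfloor\alpha(N-1)\rfloor\}$,*
$$\operatorname{gap}(\hat R_d)\le C_{\beta,\alpha}\left(\frac Q{\sqrt m}+\varepsilon_B+\rho^{\alpha N}\right).$$

*(b) For $d=\max\{d_*-1,0\}$,*
$$\operatorname{gap}(\hat R_d)\le C_\beta N^{7/2}Q\left(\frac1{\sqrt m}+\rho^{d_*}\right).$$

*Proof.* See Appendices A.1 and A.2. ∎

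In part (a), the terms involving the batch size are exponentially small and do not involve the model complexity.

For the converse, take $\mathcal X=\{\pm e_1,\dots,\pm e_k\}$ and $\mathcal Y=\{\pm1\}$, and let
$$\mathcal S_k=\{(x,y)\mapsto\langle w,x\rangle y:\|w\|_\infty\le\beta\}.$$
This is a network class with $L=L'=D=1$ and $\Lambda=\beta\sqrt k$.

**Theorem 3.** *Let $\mathcal S=\mathcal S_k$ with $1\le k\le m$, and take either loss. Every batch loss $g$ satisfies*
$$\sup_P\mathbb E\operatorname{gap}(\hat R_g)\ge c_\beta\left(\sqrt{\frac km}+\varepsilon_B+\frac{\rho^{d_*}}{N^2}\right),$$
*where the supremum is over distributions on $\mathcal X\times\mathcal Y$.*

*Proof.* See Appendix A.3. ∎

Let $\Delta^*=\inf_g\sup_P\mathbb E\operatorname{gap}(\hat R_g)$ be the optimal gap for $\mathcal S_k$, and put $B_*=\log m/(2\alpha_*\omega)$.

**Corollary 4.** *Fix $\eta\in(0,1)$ and let $k\le m$.*

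*(a) If $N=m$, or if $N\ge(1+\eta)B_*$, then $\Delta^*=\Theta_{\beta,\eta}\big(\Lambda/\sqrt m+\varepsilon_B\big)$.*

*(b) Let $N=B$. If $B\ge(1+\eta)B_*$, then $\Delta^*=\Theta_{\beta,\eta}(\Lambda/\sqrt m)$. If $B\le(1-\eta)B_*$, then $\Delta^*\ge c_\beta\,m^{-\sqrt{1-\eta}/2}/\log^2m$.*

*Proof.* See Appendix A.4. ∎

For fixed $k$, the critical batch size is therefore $B_*$ for a single pass and $\log m/(2\omega)$ under reshuffling, to first order. The two agree exactly when $\beta\le\log3$. As $\beta\to\infty$, their coefficients of $\log m$ are asymptotic to $e^{2\beta}/16$ and $e^\beta/4$. Below the single-pass threshold, Theorems 2(b) and 3 still determine $\Delta^*$ up to a power of $\log m$.

The upper bounds extend beyond networks. For a class $\mathcal H$ of real functions and independent uniform signs $\xi_i$, define
$$\mathfrak C(\mathcal H)=\sup\ \mathbb E\sup_{h\in\mathcal H}\sum_i\xi_i\lambda_ih(z_i).$$
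The outer supremum is over finite sequences of points $z_i$, repetitions allowed, and weights $\lambda_i\ge0$ with $\|\lambda\|_2\le1$. Let $\mathcal S^\circ=\{s(x,\cdot):s\in\mathcal S,\ x\in\mathcal X\}$.

**Theorem 5.** *Theorems 1(a) and 2 hold for every class $\mathcal S$ of scores bounded by $\beta$, with $\mathfrak C(\mathcal S)$ in place of $\Lambda\sqrt{L+L'}$ and $\mathfrak C(\mathcal S^\circ)$ in place of $\Lambda\sqrt L$.*

*Proof.* See Appendix A.1. ∎

## 6 Limitations

**The bounds are worst-case.** The bound of Pham et al. has a prefactor that depends on the encoders and the distribution, and it can be smaller in favorable cases. Our comparison is between uniform bounds with $B\le m$. The example in Theorem 1(b) does not have unit-norm embeddings. We do not claim that the polynomial factors in $\beta$ or the depth factors are optimal.

**The lower bounds concern the two-sided gap.** A one-sided gap can always be removed by adding a constant to the training loss. We prove no lower bound on excess risk or zero-shot accuracy. Methods that carry state between batches are outside Theorem 3.

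**Low temperatures remain expensive.** The critical batch size grows exponentially with $\beta$. We have not tested the corrected loss experimentally.

## 7 Conclusion

With one shared set of negatives, the rate $B^{-1/2}$ is correct, and it holds without dimension factors. With a suitable loss on ordinary minibatches, the batch size contributes only an exponentially small term to the gap. A batch size logarithmic in the number of training pairs is then necessary and sufficient for the rate $m^{-1/2}$.

## Appendix A Proofs

We treat general classes first, then networks, and then the lower bounds. Besides symmetrization and the bounded differences inequality (Boucheron et al., 2013), we use three standard facts.

- **Contraction.** If each $\psi_i$ is $\lambda_i$-Lipschitz, then $\mathbb E\sup_h\sum_i\xi_i\psi_i(h_i)\le\mathbb E\sup_h\sum_i\xi_i\lambda_ih_i$.
- **Vector contraction** (Maurer, 2016). If each $\psi_i$ is $A$-Lipschitz for the Euclidean norm, then $\mathbb E\sup_h\sum_i\xi_i\psi_i(h_i)\le\sqrt2A\,\mathbb E\sup_h\sum_{i,l}\xi_{il}h_{il}$.
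- **Bousquet's inequality** (2002). Let $X=\sup_f|P_nf-Pf|$, where $P_n$ is the empirical measure and the functions have values in $[0,K]$ and variance at most $v$. With probability at least $1-e^{-t}$, we have $X\le2\mathbb EX+\sqrt{2tv/n}+4Kt/(3n)$.

### A.1 General case

#### A.1.1 Analyzing the shared normalizer

In Lemmas 6 and 7, $H\subset[-\beta,\beta]^n$ is a nonempty class of functions on $\{1,\dots,n\}$ with $\mathfrak C(H)\le\mathfrak C$. A subset is *$(\epsilon,\nu)$-separated* if any two of its members differ by more than $\epsilon$ in more than $\nu n$ coordinates.

**Lemma 6.** *For $\epsilon,\nu\in(0,1]$, every $(\epsilon,\nu)$-separated set $\mathcal P\subset H$ satisfies*
$$\log|\mathcal P|\le C\,\frac{(1+\mathfrak C)^2}{\epsilon^2}\log^2\frac{e(1+\beta)}{\epsilon\nu}.$$

*Proof.* Two words in $\{0,1,*\}^J$ *conflict* if at some position one has 0 and the other has 1. A family $A$ *shatters* a set of positions if it realizes every $0/1$ pattern there. Let $\operatorname{sh}(A)$ count the shattered sets, including the empty set when $A\neq\emptyset$.

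We first show that a pairwise conflicting family satisfies, for every integer $b\ge-1$,
$$\operatorname{sh}(A)<2^{b+1}\quad\Longrightarrow\quad|A|\le\sum_{i=0}^b\binom Ji.\tag{5}$$
This is clear if $b=-1$ or $J=0$. Otherwise, let $A_0$ and $A_1$ be the words starting with 0 and with 1, with that position deleted. A set shattered by either is shattered by $A$. A set shattered by both remains shattered by $A$ when the first position is added. Hence $\operatorname{sh}(A_0)+\operatorname{sh}(A_1)\le\operatorname{sh}(A)$, and we may assume $\operatorname{sh}(A_1)<2^b$. The words starting with 1, and the remaining words, each stay pairwise conflicting after the first position is deleted. Induction on $J$ and Pascal's rule give (5).

We may assume $2\le|\mathcal P|<\infty$. Draw a uniform coordinate $i$ and a uniform threshold $t\in[-\beta,\beta]$. Label $h$ with 1 if $h_i\ge t+\epsilon/4$, with 0 if $h_i\le t-\epsilon/4$, and with $*$ otherwise. Two members of $\mathcal P$ conflict with probability at least $p=\epsilon\nu/(4(1+\beta))$. By a union bound, some sequence of $J=\lceil2\log|\mathcal P|/p\rceil$ draws makes all pairs conflict.

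If $r$ positions are shattered, then $r\epsilon/4\le\mathfrak C\sqrt r$. So $r\le v:=\lceil16(1+\mathfrak C)^2/\epsilon^2\rceil$. If $J\le v$, then $\log|\mathcal P|\le v$ and we are done.

Otherwise at most $(eJ/v)^v$ sets are shattered. Apply (5) with $b=\lfloor v\log_2(eJ/v)\rfloor\ge v$:
$$|\mathcal P|\le(J/v)^b(1+v/J)^J\le(eJ/v)^b.$$
Thus $a=\log|\mathcal P|/v$ satisfies $a\le2\log^2(eJ/v)\le2\log^2(3ea/p)$. This implies $a\le C\log^2(e/p)$. ∎

Put $K=e^{2\beta}$ and $w(t)=e^{t+\beta}\in[1,K]$. Direct contraction through $w$ costs a factor $K$. The next lemma reduces this to about $\sqrt K$ when the average of $w$ is small.

**Lemma 7.** *Let $\Sigma=\sup_{h\in H}\sum_iw(h_i)$. Then*
$$\mathbb E\sup_{h\in H}\Big|\sum_i\xi_iw(h_i)\Big|\le C(1+\beta)(1+\mathfrak C)\sqrt{K\Sigma}.$$

*Proof.* Let $\nu_l=16^{-l}/K$, and choose $J\ge1$ with $\nu_Jn<1$. For $0\le l\le J$, take a maximal $(2^{-l},\nu_l)$-separated set $\mathcal P_l\subset H$. Each $h$ has an approximation $h^l\in\mathcal P_l$ that is within $2^{-l}$ of $h$ outside at most $\nu_ln$ coordinates. By Lemma 6, the number $n_l$ of possible tuples $(h^0,\dots,h^l)$ satisfies
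$$\sqrt{\log(2n_l)}\le C(1+\mathfrak C)\,2^l(1+\beta+l).\tag{6}$$

For $l\ge1$, let $E_l$ be the set of coordinates $i$ for which $l$ is the first level with $|h^l_i-h^{l-1}_i|>3\cdot2^{-l}$. This set is determined by $(h^0,\dots,h^l)$, and $|E_l|\le17\nu_ln$. Outside $\bigcup_lE_l$, telescoping gives $h_i\le h_i^0+3$. With $b_i=e^3w(h_i^0)$, it follows that
$$w(h_i)=\min\{w(h_i),b_i\}+\sum_{l=1}^J\mathbf 1_{E_l}(i)\,\big(w(h_i)-b_i\big)_+.$$

Number these terms $0,\dots,J$. Once $(h^0,\dots,h^l)$ is fixed, term $l$ has the form $\psi_i(h_i)$, where $\psi_i$ is $\lambda_i$-Lipschitz and bounded by $\lambda_i$. We can take $\lambda_i=b_i$ for $l=0$, and $\lambda_i=K\mathbf 1_{E_l}(i)$ for $l\ge1$. Since $\Sigma\ge n$, in both cases
$$\|\lambda\|_2\le\tau_l:=e^3\,4^{-l}\sqrt{K\Sigma}.$$

For a fixed tuple and a fixed sign, $\sup_h\pm\sum_i\xi_i\psi_i(h_i)$ has mean at most $\mathfrak C\tau_l$, by contraction. By bounded differences, it is sub-Gaussian around its mean with variance proxy $\tau_l^2$. The expected maximum over tuples and signs is therefore at most $\tau_l\big(\mathfrak C+\sqrt{2\log(2n_l)}\big)$. Summing over $l$ and using (6) proves the lemma. ∎

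**Lemma 8.** *Let*
$$\chi=\frac{e^\beta}{\sqrt B}\Big((1+\beta)\big(1+\mathfrak C(\mathcal S^\circ)\big)+\sqrt{\log(2/\delta)}\Big).$$
*There is an absolute constant $c_0>0$ such that, if $\chi\le c_0$, then with probability at least $1-\delta/2$,*
$$\sup_{s,x}\big|\log\hat Z_s(x)-\log Z_s(x)\big|\le C\chi.$$

*Proof.* For $z\in\{2,4,8,\dots\}$, let $X_z$ be the supremum of $|P_Bf-Pf|$ over the functions $f=w\circ h$ with $h\in\mathcal S^\circ$ and $Pf\le z$. We ignore values of $z$ for which there are no such functions. Each of them has $P_Bf\le z+X_z$. Symmetrization and Lemma 7 give
$$\mathbb EX_z\le C\chi\,\mathbb E\sqrt{z+X_z}\le C\chi\,(z+\mathbb EX_z).$$
For small $c_0$, this yields $\mathbb EX_z\le C\chi z$.

The variances are at most $Kz$. Bousquet's inequality with $t=z\log(2/\delta)$ gives $X_z\le C\chi z$, except with probability $(\delta/2)^z$. These probabilities sum to at most $\delta/2$.

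Every $f$ has $Pf\in[z/2,z]$ for one of the values $z$. Hence $|\hat Z_s(x)/Z_s(x)-1|\le C\chi\le1/2$ for all $s$ and $x$. Taking logarithms finishes the proof. ∎

**Lemma 9.** *For any $x_1,\dots,x_m$,*
$$\mathbb E\sup_s\sum_i\xi_i\log Z_s(x_i)\le\sqrt2\,e^\beta\,\mathfrak C(\mathcal S)\sqrt m.$$

*Proof.* On $[-\beta,\beta]^n$, the gradient of $t\mapsto\log\big(\frac1n\sum_je^{t_j}\big)$ is a probability vector with entries at most $K/n$. Its Euclidean norm is thus at most $e^\beta/\sqrt n$.

Replace $Z_s$ by an empirical average over $n$ fresh texts. Vector contraction bounds the resulting expectation by $\sqrt2\,e^\beta n^{-1/2}\,\mathfrak C(\mathcal S)\sqrt{mn}$. The uniform error in $\log Z_s$ caused by this replacement is at most $2\beta$, and tends to zero in probability by Lemma 8. Let $n\to\infty$. ∎

#### A.1.2 Analyzing the corrected loss

We use the elementary identity
$$nI(j/n)=\sup_{t\ge0}\,(jt-n\log\cosh t),\qquad0\le j\le n.\tag{7}$$
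We also use that a $\mathrm{Binomial}(n,l/n)$ variable equals $l$ with probability at least $1/(n+1)$, because $l$ is a mode.

**Lemma 10.** *For $1\le j\le n$, the function $T_j^{(n)}$ and its first partial derivatives are bounded in absolute value on $[-1,1]^n$ by $(n+1)e^{nI(j/n)}$.*

*Proof.* The function is affine in each variable. So each partial derivative is half the difference of two values, and it suffices to bound the function at the vertices. Let $\gamma_l$ be its value at the vertices with $l$ entries equal to $+1$, and put
$$\Phi(p,q)=\sum_l\binom nl\gamma_l\,p^lq^{n-l}.$$
By (2), $\Phi(\cos^2\theta,\sin^2\theta)=\cos2j\theta$. By homogeneity, this gives the polynomial identity
$$\Phi(a^2,b^2)=\tfrac12\big[(a+ib)^{n+j}(a-ib)^{n-j}+(a-ib)^{n+j}(a+ib)^{n-j}\big].$$

For complex $a,b$ with $|a|^2+|b|^2=1$, we have $|a+ib|^2+|a-ib|^2=2$. Each of the two products therefore has modulus at most
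$$\max_{|x|\le1}(1+x)^{(n+j)/2}(1-x)^{(n-j)/2}=e^{nI(j/n)}.$$
So $|\Phi(p,q)|\le e^{nI(j/n)}$ whenever $|p|+|q|=1$. Cauchy's estimate on $|p|=l/n$, $|q|=1-l/n$ gives
$$|\gamma_l|\binom nl(l/n)^l(1-l/n)^{n-l}\le e^{nI(j/n)}.$$
The factor multiplying $|\gamma_l|$ is at least $1/(n+1)$. ∎

**Lemma 11.** *Let $r\le N$. Suppose that $\Psi$ and its first partial derivatives are bounded by $V$ on $[-\beta,\beta]^r$. Let $U(s)$ be the average of*
$$\Psi\big(s(x_{i_1},y_{i_1}),\,s(x_{i_1},y_{i_2}),\dots,s(x_{i_1},y_{i_r})\big)$$
*over all $r$-tuples of distinct indices from a common shard. For either sign,*
$$\mathbb E\sup_s\pm\big(U(s)-\mathbb EU(s)\big)\le4Vr^{3/2}\,\mathfrak C(\mathcal S)/\sqrt m.$$
*Changing one pair changes $U(s)$ by at most $2Vr/m$.*

*Proof.* We use the blocking argument of Hoeffding (1963). Permute each shard and cut it into $\lfloor N/r\rfloor$ disjoint blocks of size $r$. This gives $M\ge m/(2r)$ i.i.d. blocks, and $U(s)$ is the average over permutations of the mean over blocks.

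The function $\Psi$ is $V\sqrt r$-Lipschitz. Jensen's inequality, symmetrization and vector contraction bound the expectation by
$$\frac2M\cdot\sqrt2\,V\sqrt r\cdot\mathfrak C(\mathcal S)\sqrt{Mr}\le\frac{4Vr^{3/2}\,\mathfrak C(\mathcal S)}{\sqrt m}.$$
The last claim holds because each index lies in a fraction $r/m$ of the tuples. ∎

#### A.1.3 Combining the lemmas for the general case

*Proof of Theorem 5.* **Shared negatives.** Introduce
$$\tilde R(s)=\frac1m\sum_i\ell\big(s(x_i,y_i),Z_s(x_i)\big).$$
The ratio loss lies in $[-K,0]$ and is a $K$-Lipschitz function of $t-\log z$. Symmetrization, contraction, Lemma 9 and bounded differences give, with probability at least $1-\delta/2$,
$$\sup_s|R(s)-\tilde R(s)|\le\frac{2K(1+\sqrt2e^\beta)\,\mathfrak C(\mathcal S)}{\sqrt m}+K\sqrt{\frac{\log(4/\delta)}{2m}}.$$

If $\chi\le c_0$, Lemma 8 gives $\sup_s|\tilde R(s)-\hat R_{\rm sh}(s)|\le CK\chi$ with probability at least $1-\delta/2$. If $\chi>c_0$, the same bound holds because the difference is at most $K$. A union bound gives the inequality of Theorem 1(a). It needs no independence between the negatives and the training pairs.

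The log loss is 1-Lipschitz in $t-\log z$ and has a range of length at most $4\beta$. The same argument gives its bound.

**Corrected loss.** Condition on $(x_i,y_i)$. The variables $u_{ih}$ with $h\neq i$ are then independent, and their common mean $\mu$ satisfies $z(\mu)=Z_s(x_i)$. By (1) and (2),
$$|R(s)-\mathbb E\hat R_d(s)|\le\sum_{j>d}\sup_{|t|\le\beta}|a_j(t)|\le C_\beta\,\varepsilon_{d+1}.$$

Now expand term $j$ of $\hat R_d$ in monomials. Each monomial is averaged over all tuples of distinct indices in a shard. The term is therefore unchanged if we replace $T_j^{(B-1)}$ by $T_j^{(n_j)}$ and average over $(n_j+1)$-tuples, for any $n_j$ with $j\le n_j\le N-1$. This lets us choose a different $n_j$ for each $j$.

By Lemma 10, Lemma 11 applies to term $j\ge1$ with
$$r=n_j+1,\qquad V=C_\beta\,\rho^j(n_j+1)e^{n_jI(j/n_j)}.$$
It applies to term 0 with $r=1$ and $V=C_\beta$. Sum the expectations, and apply bounded differences to the whole objective. With probability at least $1-\delta$,
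$$\operatorname{gap}(\hat R_d)\le C_\beta\,\varepsilon_{d+1}+\frac{C_\beta Q}{\sqrt m}\Big(1+\sum_{j=1}^d(n_j+1)^{5/2}\rho^je^{n_jI(j/n_j)}\Big),\tag{8}$$
where $Q=1+\mathfrak C(\mathcal S)+\sqrt{\log(2/\delta)}$.

For Theorem 2(a), take $n_j=\lceil j/\alpha\rceil\le N-1$. The function $I(x)/x$ is strictly increasing, so $n_jI(j/n_j)\le jI(\alpha)/\alpha$ and $I(\alpha)/\alpha<\omega$. The sum in (8) is then at most
$$\sum_{j\ge1}(j/\alpha+2)^{5/2}e^{-j(\omega-I(\alpha)/\alpha)}\le C_{\beta,\alpha}.$$
Also $\varepsilon_{d+1}\le\varepsilon_B+\rho^{\alpha(N-1)}$. This proves (a).

For Theorem 2(b), take $n_j=N-1$. The case $d=0$ is immediate from (8). Otherwise $d=d_*-1$. Since $\log\cosh t\le t$, identity (7) gives
$$(N-1)\,I\big(d/(N-1)\big)\le NI(d_*/N)\le\tfrac12\log m.$$
The function $j\mapsto\rho^je^{(N-1)I(j/(N-1))}$ is log-convex. On $[0,d]$ it is therefore at most $\max\{1,\rho^d\sqrt m\}$. Substituting this in (8) proves (b). ∎

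### A.2 The special case of deep neural networks

**Lemma 12.** *The network class satisfies $\mathfrak C(\mathcal S)\le C\Lambda\sqrt{L+L'}$ and $\mathfrak C(\mathcal S^\circ)\le C\Lambda\sqrt L$.*

*Proof.* Let $\mathcal F_0$ and $\mathcal G_0$ be the scalar networks of depths $L'$ and $L$ with all Frobenius norms at most 1, applied to $x/c_8$ and $y/c_7$. Their values lie in $[-1,1]$.

Theorem 1 of Golowich et al. (2018) states that scalar networks of depth $L$, with Frobenius norms at most 1 and our activations, satisfy
$$\mathbb E\sup_g\sum_i\xi_ig(v_i)\le\big(\sqrt{2L\log2}+1\big)\Big(\sum_i\|v_i\|_2^2\Big)^{1/2}.$$
By homogeneity, the weights $\lambda_i$ can be absorbed into the inputs. Hence $\mathfrak C(\mathcal G_0)\le3\sqrt L$ and $\mathfrak C(\mathcal F_0)\le3\sqrt{L'}$.

Rescaling the layers shows that every $s/\Lambda$ is a convex combination of products $f(x)g(y)$ with $f\in\mathcal F_0$ and $g\in\mathcal G_0$. Write $fg=\big((f+g)^2-(f-g)^2\big)/4$. Since $t^2/4$ is 1-Lipschitz on $[-2,2]$, contraction gives
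$$\mathfrak C(\mathcal S)\le2\Lambda\big(\mathfrak C(\mathcal F_0)+\mathfrak C(\mathcal G_0)\big).$$
For fixed $x$, the function $f(x)g(\cdot)$ belongs to $\mathcal G_0$. So $\mathfrak C(\mathcal S^\circ)\le\Lambda\,\mathfrak C(\mathcal G_0)$. ∎

*Proof of Theorems 1(a) and 2.* Insert Lemma 12 into Theorem 5. ∎

### A.3 Lower bounds

*Proof of Theorem 1(b).* We make the normalizer as small as possible, and then let a few rare texts control its fluctuations.

Let $r=\lceil3\beta\rceil$, and choose a prime $q\in[r\beta,2r\beta]$, so that $q\le8\beta^2$. Consider the normalized indicator vectors of the graphs of polynomials over $\mathbb F_q$ of degree less than $r$. These are $q^r\ge K$ unit vectors in $\mathbb R^{q^2}$, with pairwise inner products in $[0,1/\beta]$.

With probability $1-1/K$, a pair is *ordinary*: $x=(v,1)$ and $y=(v,1,0)$, where $v$ is uniform among these vectors. Otherwise it is *rare*: $x=0$ and $y=(0,0,\pm e_a)$, uniformly over the sign and over $a\le k$. Superscripts will denote the three blocks of $y$.

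For $\theta\in\{\pm1\}^k$, define $s_\theta$ by the linear encoders
$$F(x)=x,\qquad G_\theta(y)=\big(2\beta y^{(1)},\ \beta\langle\theta,y^{(3)}\rangle-\beta y^{(2)}\big).$$
All scores lie in $[-\beta,\beta]$, and $\Lambda=2\big(2\beta q^2+\beta\sqrt{k+1}\big)\le7\beta\sqrt k$. By symmetry, $R(s_\theta)$ does not depend on $\theta$.

Let $\phi=B^{-1}\sum_{j\le B}y_j^{(3)}$. For an ordinary pair $i$,
$$\hat Z_{s_\theta}(x_i)=V_i+\sinh\beta\,\langle\theta,\phi\rangle,$$
where $V_i$ does not depend on $\theta$. A rare pair has loss $-1$ for every $\theta$. Choose $\theta$ with $\langle\theta,\phi\rangle=\|\phi\|_1$. Then
$$2\operatorname{gap}(\hat R_{\rm sh})\ge\hat R_{\rm sh}(s_\theta)-\hat R_{\rm sh}(s_{-\theta})\ge\frac{2e^\beta\sinh\beta}m\sum_{i\text{ ordinary}}\frac{\|\phi\|_1}{V_i^2}.\tag{9}$$

Write $\mathbb E_i$ for expectation given that pair $i$ is ordinary. Separate the text $y_i$ itself, other texts with the same vector $v$, the remaining ordinary texts, and the rare texts. This gives
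$$\mathbb E_iV_i\le\frac{e^\beta}B+\frac{e^\beta}{q^r}+e^{2-\beta}+\frac{\cosh\beta}K\le11e^{-\beta}.$$

Under the same conditioning, $B\phi_a$ is a sum of independent symmetric variables in $\{0,\pm1\}$. Its variance $\tau^2$ is at least $B/(2Kk)\ge1/2$, and its fourth moment is at most $3\tau^4+\tau^2\le5\tau^4$. By the Paley–Zygmund inequality, $|B\phi_a|\ge\tau/2$ with probability at least $9/80$. Hölder's inequality now gives
$$\mathbb E_i\frac{|\phi_a|}{V_i^2}\ge\frac{\big(\mathbb E_i|\phi_a|^{1/3}\big)^3}{(\mathbb E_iV_i)^2}\ge\frac{c\,e^{2\beta}}{\sqrt{BKk}}.$$

Sum over $a\le k$ and substitute in (9). A pair is ordinary with probability at least $1/2$, and $\sinh\beta\ge e^\beta/3$. The expected gap is therefore at least $ce^{4\beta}\sqrt{k/(BK)}=ce^{3\beta}\sqrt{k/B}$. ∎

*Proof of Theorem 3.* Fix $g$ and let $\Delta=\sup_P\mathbb E\operatorname{gap}(\hat R_g)$. We bound $\Delta$ below by each of the three terms.

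**Step 1: the sampling term.** Let $h=\frac13\sqrt{k/m}$ and $\vartheta\in\{\pm1\}^k$. Draw a uniform index $a\le k$, a sign $\zeta'$ with conditional mean $h\vartheta_a$, and an independent uniform sign $\zeta$. Set $(x,y)=(\zeta e_a,\zeta\zeta')$.

The text is a uniform sign. So for $\theta\in\{\pm1\}^k$, the score $s_\theta=\beta\langle\theta,x\rangle y$ has normalizer $\cosh\beta$, and
$$R(s_\theta)=\text{const}-bh\langle\theta,\vartheta\rangle/k.$$
Here $b=\tanh\beta$ for the ratio loss and $b=\beta$ for the log loss. If $\hat\theta$ minimizes $\hat R_g(s_\theta)$, then
$$2\operatorname{gap}(\hat R_g)\ge R(s_{\hat\theta})-R(s_\vartheta)=2bh\,d_H(\hat\theta,\vartheta)/k,$$
where $d_H$ is the Hamming distance.

For neighboring values of $\vartheta$, the laws of the sample have Kullback–Leibler divergence $\frac{mh}k\log\frac{1+h}{1-h}\le\frac13$. By Pinsker's inequality, their total variation distance is at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives $\max_\vartheta\mathbb E\,d_H(\hat\theta,\vartheta)\ge k/4$. Hence $\Delta\ge c_\beta\sqrt{k/m}$.

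**Step 2: the batch term.** Let $(x,y)=(\zeta e_1,\zeta)$, where the sign $\zeta$ has mean $u\in[-1,1]$. Fix $s=\beta\langle e_1,x\rangle y$. With $a_j=a_j(\beta)$, equation (1) shows that the test loss is
$$f(u)=\sum_{\zeta=\pm1}\frac{1+\zeta u}2\,\ell\big(\beta,z(\zeta u)\big)=\sum_{j\text{ even}}a_jT_j(u)+u\sum_{j\text{ odd}}a_jT_j(u).$$

For even $j\ge2$, its Chebyshev coefficient is $f_j=a_j+(a_{j-1}+a_{j+1})/2$. For the ratio loss and the log loss respectively, this equals
$$e^\beta(1-\rho)^2\rho^{j-1}\qquad\text{and}\qquad\int_0^\rho t^{j-2}(1-t)^2\,dt.$$
In both cases $f_j\ge c_\beta\varepsilon_j$.

Since $g$ sees only $B$ pairs, $p(u)=\mathbb E_u\hat R_g(s)$ is a polynomial of degree at most $B$. Moreover $|p-f|\le\Delta$ on $[-1,1]$. Its Chebyshev coefficients $p_j$ therefore satisfy
$$c_\beta\varepsilon_j\le f_j\le|p_j|+2\Delta\qquad(j\ge2\text{ even}).\tag{10}$$
Taking the even $j\in\{B+1,B+2\}$ gives $\Delta\ge c_\beta\varepsilon_B$.

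**Step 3: the shard term.** Keep the distributions of Step 2. The objective $\hat R_g(s)$ is the mean of $M=m/N$ i.i.d. shard averages $Y_1,\dots,Y_M$. Put $X_i=Y_i-p(u)$. Symmetrization, Jensen's inequality and Khintchine's inequality give
$$4M\Delta\ge2\,\mathbb E_u\Big|\sum_iX_i\Big|\ge\mathbb E_u\Big|\sum_i\xi_i|X_i|\Big|\ge c\sqrt M\,\mathbb E_u|X_1|.$$
We have $|p|\le C_\beta+\Delta$, and Step 1 gives $\sqrt m\,\Delta\ge c_\beta$. Hence $\mathbb E_u|Y_1|\le C_\beta\sqrt m\,\Delta$ for every $u$.

Let $\gamma_l$ be the average of $Y_1$ over the sign vectors with $l$ entries equal to $+1$. Taking $u=2l/N-1$ shows that
$$|\gamma_l|\le V:=C_\beta(N+1)\sqrt m\,\Delta.$$
We also have the polynomial identity
$$p(u)=\sum_l\binom Nl\gamma_l\Big(\frac{1+u}2\Big)^l\Big(\frac{1-u}2\Big)^{N-l}.$$

For $u=\cos(\theta+it)$, one has $|1+u|/2+|1-u|/2=\cosh t$. So $|p(u)|\le V\cosh^Nt$. For $j\ge1$, the coefficient of $e^{-ij\theta}$ in $p(\cos(\theta+it))$ is $p_je^{jt}/2$. Optimizing over $t$ with (7) gives
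$$|p_j|\le2Ve^{-NI(j/N)}\qquad(1\le j\le N).$$

Take the even $j\in\{d_*+1,d_*+2\}$. Either $j>B$ and $p_j=0$, or $NI(j/N)>\frac12\log m$ and $|p_j|\le C_\beta N\Delta$. Since $j\le2N$, inequality (10) gives $\Delta\ge c_\beta\,\rho^{d_*}/N^2$. ∎

### A.4 Combining the upper and lower bounds

*Proof of Corollary 4.* Take $\alpha=\alpha_*/(1+\eta)$. If $N\ge(1+\eta)B_*$, then $\rho^{\alpha N}\le m^{-1/2}$. If $N=m$, then $\rho^{\alpha N}\le C_{\beta,\eta}m^{-1/2}$. Integrating the tail bound of Theorem 2(a) gives the upper bound in (a), and Theorem 3 gives the lower bound. The first claim of (b) follows, because there $\varepsilon_B\le\rho^{\alpha B}\le m^{-1/2}$.

Now let $N=B\le(1-\eta)B_*$, and put $x=d_*/B$. If $x\le\alpha_*$, then $\omega d_*\le\frac{1-\eta}2\log m$.

If $x>\alpha_*$, then $\alpha_*<1$, so $I(\alpha_*)=\alpha_*\omega$. Since $I(x)/x^2$ is increasing, $\omega x^2\le\alpha_*I(x)$. Therefore
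$$(\omega d_*)^2\le\alpha_*\omega B\cdot BI(x)\le(1-\eta)\big(\tfrac12\log m\big)^2.$$

In both cases $\rho^{d_*}\ge m^{-\sqrt{1-\eta}/2}$. Theorem 3 and $N\le C_\beta\log m$ complete the proof. ∎
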